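\documentclass[12pt,a4paper]{article}
\usepackage[margin=2.5cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathrsfs}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\def\E{\mathbb E}
\def\P{\mathbb P}
\def\R{\mathbb R}
\def\K{\mathbb K}
\def\bS{\mathbb S}
\def\bH{\mathbb H}
\def\F{\mathscr F}
\def\Uad{\mathscr U_{ad}}
\def\eps{\varepsilon}
\def\be{\mathbf e}
\def\bd{\mathbf d}
\def\bff{\mathbf f}
\def\bp{\mathbf p}
\def\cB{\mathcal B}
\def\cL{\mathcal L}
\def\cM{\mathcal M}
\def\cN{\mathcal N}
\def\cZ{\mathcal Z}

\begin{document}
\title{On necessary and sufficient conditions for quadratic growth in mean-field type control of jump diffusions under partial observation}
\author{Claude}
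\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study mean-field type control of a jump diffusion observed through a bounded sensor with independent Brownian noise. The control ranges over an arbitrary compact set and enters the drift, diffusion and jump coefficients, but not the sensor. The data have bounded continuous derivatives of first and second order and satisfy a moment condition and a boundedness condition. We determine the exact constant of local $L^2$ quadratic growth of the cost at any admissible control. It is the smaller of two numbers: the global growth constant of a problem with frozen mean field, and a constant given by the first two variations. For polyhedral control domains this completes the maximum principle of Hu, Nualart and Zhou, after a correction of their adjoint equation, to a necessary and sufficient condition for local optimality with quadratic growth. No convexity of the cost, strict complementarity or Malliavin differentiability is assumed. An example shows that the result is false when the controller observes the noise of the state equation.
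\end{abstract}

\noindent\textbf{Keywords:} maximum principle; mean-field type; partial observation; jump diffusion; second variation; quadratic growth

\medskip
\noindent\textbf{AMS subject classification} 93E20; 49K45; 60H10; 49N80

\section{Introduction}

Throughout the paper time runs over $[0,T]$, and a complete probability space $(\Omega,\F,\P)$ carries three independent noises: Brownian motions $W_1$ and $Y$ of dimensions $d_1$ and $d_2$, and a Poisson random measure $N$ on $[0,T]\times\R_0$, where $\R_0=\R\setminus\{0\}$, with $\sigma$-finite intensity $\mu$. We write $(\F_t)$ for their augmented filtration, $(\F^Y_t)$ for that of $Y$, and $\tilde N(dt,dz)=N(dt,dz)-\mu(dz)dt$.

A control $v$ determines a state $x^v\in\R^d$, a likelihood $\rho^v$ and a mean field $m^v$ through
\begin{equation}\label{state}
\left\{\begin{aligned}
dx^v(t)&=b(t,x^v(t),m^v(t),v(t))dt+\sigma(t,x^v(t),m^v(t),v(t))dW_1(t)\\
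&\quad+\int_{\R_0}\gamma(t,x^v(t-),m^v(t),v(t),z)\tilde N(dt,dz),\qquad x^v(0)=x_0,\\
d\rho^v(t)&=\rho^v(t)\,h(t,x^v(t),m^v(t))\cdot dY(t),\qquad \rho^v(0)=1,
\end{aligned}\right.
\end{equation}
and
\begin{equation}\label{field}
m^v(t)=\E[\rho^v(t)\psi(x^v(t))].
\end{equation}
Here $x_0$ is deterministic and $\psi$ maps $\R^d$ into a separable Hilbert space $\K$. Under $\P^v=\rho^v(T)\P$ the process $Y$ satisfies the observation equation
\[
dY(t)=h(t,x^v(t),m^v(t))dt+dW^v_2(t),
\]
where $W_2^v$ is a Brownian motion independent of $(W_1,N)$, and $m^v(t)=\E^v[\psi(x^v(t))]$. With $\psi(x)=\delta_x\in H^{-s}(\R^d)$, $s>d/2+2$, the mean field is the whole law of the state.

\begin{definition}
Let $U\subset\R^k$ be nonempty and compact. The class $\Uad$ of admissible controls consists of the $U$-valued $(\F^Y_t)$-predictable processes.
\end{definition}

The cost of an admissible control is
\[
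J(v)=\E^v\Big[\int_0^Tl(t,x^v(t),m^v(t),v(t))dt+\phi(x^v(T),m^v(T))\Big].
\]
Given $u\in\Uad$, we put $\P_0=\P^u$ and $\|w\|^2=\E_0\int_0^T|w(t)|^2dt$. With the convention $\inf\emptyset=+\infty$, the local growth constant of $J$ at $u$ is
\begin{equation}\label{cJ}
c_J=\lim_{\eps\downarrow0}\ \inf\Big\{\frac{J(v)-J(u)}{\|v-u\|^2}:\ v\in\Uad,\ 0<\|v-u\|\le\eps\Big\}.
\end{equation}
A local minimizer for $\|\cdot\|$ has $c_J\ge0$. We call $u$ a \emph{local minimizer with quadratic growth} if $c_J>0$.

\medskip
\noindent\textit{Problem (QG)}: Compute $c_J$, and so characterize the local minimizers with quadratic growth.

\medskip
Hu, Nualart and Zhou \cite{HNZ}, building on \cite{MOZ}, considered the minimization of $J$ for a scalar state, a convex $U$ and $\psi(x)=(x,f(x),g(x))$. Their maximum principles are first order necessary conditions. We add the conditions that are missing for sufficiency. Under assumptions (A1)--(A3) of Section 3 we prove, for every compact $U$ and every $u\in\Uad$, that
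\begin{equation}\label{main}
c_J=\min\{c_L,c_V\}.
\end{equation}
The number $c_L$ is the \emph{global} growth constant of a standard partially observed problem, in which the mean field is frozen at $m^u$ and priced by a deterministic multiplier. The number $c_V$ depends on $J$ only through its first two variations at $u$. If $U$ is an interval, a polytope, or a finite disjoint union of polytopes, then $c_V$ is determined by the maximum principle and by the second variation on the critical cone. Neither constant can be omitted. Moreover, \eqref{main} relies on partial observation: it fails, already for a cube $U$, if the controls may depend on $W_1$.

Our assumptions are stronger than those of \cite{HNZ} in several respects. We need a compact $U$, bounded first and second derivatives, a bounded sensor and all moments of the jumps. We also need either bounded $l,\phi,\psi$, or deterministic $b,l,\phi$ with bounded $\sigma,\gamma$. In particular, quadratic costs of an unbounded state are not covered. On the other hand, $U$ need not be convex and no Malliavin differentiability is required. As with any second order test, local optimality is left undecided when $c_J=0$.

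Later first order conditions for partially observed mean-field systems are given in \cite{TM,XY}, and necessary conditions based on spike variations for systems with jumps in \cite{HM,MMT,ZS}. For fully observed systems without mean field, second order necessary conditions appear in \cite{BS,FZZ}, and \cite{LZZ} also gives sufficient conditions for growth in $L^\infty$ neighborhoods. We know of no published characterization of $L^2$ quadratic growth for partially observed mean-field control.

Two lines of work are closest to this paper. Pfeiffer \cite{Pf} and H\"ofer and Soner \cite{HS} showed, under full observation, that a mean-field minimizer solves a linearized standard problem. Their idea of switching the control on an event of small probability gives our inequality $c_J\le c_L$. For deterministic problems, Grabovsky and Mengesha \cite{GM} and Bayen, Bonnans and Silva \cite{BBS} proved sufficiency theorems by splitting a variation into a small part and a concentrated part, and we follow this strategy. The new difficulty is that a concentrated variation of $\sigma$ or $\gamma$ moves the state by as much as its own $L^2$ norm, so the two parts can interact at second order. Lemma \ref{hidden} shows that the interaction vanishes for controls adapted to $Y$.

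Section 2 collects known estimates. Section 3 proves \eqref{main}. Section 4 treats polyhedral control domains, compares our adjoint equation with that of \cite{HNZ}, and gives two applications.

\section{A brief review of stochastic equations with jumps}

In this section $W$ is a Brownian motion and $N$ a Poisson random measure on an arbitrary filtered probability space. We write $\bS^\alpha$ for the adapted c\`adl\`ag processes, and $\bH^\alpha$ for the predictable processes, with finite norms
\[
\|X\|_{\bS^\alpha}=\big(\E\sup_t|X(t)|^\alpha\big)^{1/\alpha},\qquad
\|G\|_{\bH^\alpha}=\Big(\E\Big(\int_0^T|G|^2dt\Big)^{\alpha/2}\Big)^{1/\alpha}.
\]
The uniform norm is $|\cdot|_\infty$, and ``in measure'' refers to $dt\otimes d\P$. Left limits are understood in all stochastic integrands.

\subsection{Forward equations}

Let $G=(G^0,G^1,G^2)$ take values in the Hilbert space $\mathbb V=\R^d\times\R^{d\times\dim W}\times L^2(\mu;\R^d)$. Put
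\[
G\,dZ=G^0dt+G^1dW+\int_{\R_0}G^2(z)\tilde N(dt,dz),\qquad |G|_\alpha=|G|+\|G^2\|_{L^\alpha(\mu)}.
\]
The Burkholder--Davis--Gundy inequality, its version with the predictable bracket \cite{LLP}, and Kunita's inequality \cite[Section 4.4]{Ap} give
\begin{equation}\label{BDG}
\Big\|\int G\,dZ\Big\|_{\bS^\alpha}\le C\|G\|_{\bH^\alpha}\ \ (1\le\alpha\le2),\qquad
\Big\|\int G\,dZ\Big\|^\alpha_{\bS^\alpha}\le C_\alpha\,\E\int_0^T|G|_\alpha^\alpha\,dt\ \ (\alpha\ge2).
\end{equation}
We use two consequences, for $1<\alpha\le2$.

(i) Let $A$ be a uniformly bounded predictable process of linear maps. By \eqref{BDG} on short intervals, the solution map $G\mapsto X$ of
\[
dX=(AX+G)dZ,\qquad X(0)=0,
\]
is bounded and linear from $\bH^\alpha$ to $\bS^\alpha$. Hence it sends weakly null sequences to weakly null sequences.

(ii) A bounded sequence in $\bH^\alpha$ that tends to $0$ in measure is weakly null. Indeed, it tends to $0$ in $L^1(dt\otimes d\P)$, and bounded processes are dense in the dual of $L^\alpha(\Omega;L^2(dt))$.

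\subsection{Backward equations}

Suppose that $(W,\tilde N)$ has the martingale representation property. Consider
\[
-d\mathsf y=\big(A(\mathsf y,\mathsf z)+\mathsf f\big)dt-\mathsf z^1dW-\int_{\R_0}\mathsf z^2\,\tilde N(dt,dz),\qquad \mathsf z=(\mathsf z^1,\mathsf z^2),
\]
with $A$ linear, predictable and uniformly bounded, and with $\mathsf f$ and $\mathsf y(T)$ square integrable. This equation has a unique square integrable solution \cite{BBP}. For large $\beta$ and any stopping time $\tau\le T$, It\^o's formula for $e^{\beta t}|\mathsf y|^2$ gives, with $C$ independent of $\beta$,
\begin{equation}\label{BSDE}
\E\Big[\int_\tau^Te^{\beta t}(|\mathsf y|^2+|\mathsf z|^2)dt\,\Big|\,\F_\tau\Big]
\le C\,\E\Big[e^{\beta T}|\mathsf y(T)|^2+\frac1\beta\int_\tau^Te^{\beta t}|\mathsf f|^2dt\,\Big|\,\F_\tau\Big].
\end{equation}

Finally, let $\kappa$ be predictable with $\E[\int_\tau^T\kappa^2dt\,|\,\F_\tau]\le C$ for all stopping times $\tau\le T$. Then
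\begin{equation}\label{energy}
\E\Big(\int_0^T\kappa^2dt\Big)^j\le j!\,C^j\quad(j\in\mathbb N),\qquad
\|\kappa X\|^2_{\bH^2}\le C\|X\|^2_{\bS^2}.
\end{equation}
The first bound is the energy inequality \cite[Chapter VI]{DM}. For the second, let $\tau_s=\inf\{t:|X(t)|^2>s\}$ and take expectations in
$\int_0^T\kappa^2|X|^2dt\le\int_0^\infty 1_{\{\tau_s\le T\}}\int_{\tau_s}^T\kappa^2dt\,ds$.

\section{Quadratic growth for mean-field type optimal control -- a decomposition approach}

From now on $Z$ is built on $W=W_1$. We put $F=(b,\sigma,\gamma)$, which takes values in $\mathbb V$, and we denote the mean-field variable by $y$. The following bounds are uniform in $(t,\omega)$, in $(x,y)\in\R^d\times\K$, and in $v$ in the convex hull of $U$.

\begin{description}
\item[(A1)] The coefficients $F(t,x,y,v)$, $h(t,x,y)$ and $l(t,x,y,v)$ are predictable, $\phi(x,y)$ is $\F_T$-measurable, and $\psi(x)$ is deterministic. All are twice continuously Fr\'echet differentiable in $(x,y,v)$. Their first and second derivatives and their values at $(x,y)=0$ are bounded. The sensor $h$ is bounded.
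\item[(A2)] For each $\alpha\in[2,\infty)$, as a map into $L^\alpha(\mu)$, $\gamma$ is Lipschitz in $(x,y,v)$ and bounded at $(x,y)=0$.
\item[(A3)] Either (a) $l,\phi,\psi$ are bounded, or (b) $b,l,\phi$ are deterministic and $\sigma$ and $\|\gamma\|_{L^2(\mu)}$ are bounded.
\end{description}

These assumptions are in force for the rest of the paper. An \emph{input} is a pair $a=(m,v)$, where $m:[0,T]\to\K$ is bounded and Borel and $v\in\Uad$. Let $(x^a,\rho^a)$ solve \eqref{state} with $m$ in place of $m^v$, and put $\cM(a)(t)=\E[\rho^a(t)\psi(x^a(t))]$. By \eqref{BDG}, Gronwall's inequality and the boundedness of $h$, the variables $\sup_t|x^a|$, $\sup_t\rho^a$ and $\sup_t1/\rho^a$ have moments of all orders, bounded uniformly over inputs with $|m|_\infty\le R$.

\begin{lemma}\label{wp}
For every $v\in\Uad$, the system \eqref{state}--\eqref{field} has a unique solution with bounded $m^v$, and $R_0:=\sup_v|m^v|_\infty<\infty$. If $|m|_\infty\le R_0$, then $|m^v-m|_\infty\le C|\cM(m,v)-m|_\infty$.
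\end{lemma}

\begin{proof}
Use the $L^2$ estimates for $x^a$ and $\log\rho^a$ and the inequality $|\rho-\rho'|\le(\rho+\rho')|\log\rho-\log\rho'|$. They give
\[
|\cM(m,v)(t)|^2\le C_0\Big(1+\int_0^t|m|^2ds\Big),\qquad
|\cM(m,v)(t)-\cM(m',v)(t)|^2\le C_R\int_0^t|m-m'|^2ds,
\]
the latter for $|m|_\infty,|m'|_\infty\le R$. The set $\{m:|m(t)|^2\le C_0e^{C_0t}\text{ for all }t\}$ is therefore invariant and contains every bounded fixed point. An iterate of $\cM(\cdot,v)$ is a contraction on it. The last assertion follows from the second estimate and Gronwall's inequality.
\end{proof}

We now fix $u\in\Uad$ and consider only inputs with $|m|_\infty\le R_0$. Put $\bar m=m^u$, $\bar a=(\bar m,u)$, $\bar x=x^u$ and $\bar\rho=\rho^u$. A bar on a coefficient means evaluation along $(\bar x,\bar m,u)$, and a superscript $a$ means evaluation along $(x^a,m,v)$. Let $W_2=Y-\int\bar h\,dt$. Under $\P_0$ the triple $(W_1,W_2,\tilde N)$ has the representation property in $(\F_t)$, since this property survives an equivalent change of measure \cite[Theorem III.5.24]{JS}. The spaces $\bS^\alpha$ and $\bH^\alpha$ refer to $\P_0$ unless we say otherwise.

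The process $\theta^a=\log(\rho^a/\bar\rho)$ satisfies
\[
d\theta^a=(h^a-\bar h)\cdot dW_2-\tfrac12|h^a-\bar h|^2dt .
\]
Set $X^a=(x^a-\bar x,\theta^a)$ and $\delta^a=(X^a,m-\bar m,v-u)$. The coefficients of the equation for $(x^a,\theta^a)$ are Lipschitz, so
\begin{equation}\label{lip}
\begin{aligned}
\|X^a-X^{a'}\|_{\bS^2}&\le C(\|m-m'\|+\|v-v'\|),\\
\|X^a-X^{a'}\|_{\bS^\alpha}&\le C_\alpha(|m-m'|_\infty+|v-v'|_\infty).
\end{aligned}
\end{equation}
Since $\cM(a)(t)=\E_0[e^{\theta^a(t)}\psi(x^a(t))]$, Lemma \ref{wp} with $m=\bar m$ yields
\begin{equation}\label{mlip}
|m^v-\bar m|_\infty\le C\|v-u\|.
\end{equation}

Next we introduce the adjoint processes. Let $\Lambda=\E_0[\bar\phi_y]\in\K$. For a deterministic $\lambda\in L^2(0,T;\K)$ and processes $\bp=(p,q,r)\in\mathbb V$ and $Q\in\R^{d_2}$, define
\[
\ell=l+\langle\lambda(t),\psi(x)\rangle,\quad \varphi=\phi+\langle\Lambda,\psi(x)\rangle,\quad K=\ell+Q(t)\cdot h,\quad H=\langle\bp(t),F\rangle+K.
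\]
The adjoint system is
\begin{equation}\label{adj}
\left\{\begin{aligned}
-dP&=\bar\ell\,dt-Q_1\cdot dW_1-Q\cdot dW_2-\int_{\R_0}Q_2\,\tilde N(dt,dz),& P(T)&=\bar\varphi,\\
-dp&=\bar H_x\,dt-q\,dW_1-\tilde q\,dW_2-\int_{\R_0}r\,\tilde N(dt,dz),& p(T)&=\bar\varphi_x,\\
\lambda(t)&=\E_0[\bar H_y(t)].
\end{aligned}\right.
\end{equation}

\begin{lemma}\label{adjoint}
The system \eqref{adj} has a unique square integrable solution. The process $\kappa=1+|\lambda|+|\bp|+|Q|$ satisfies $\E_0[\int_\tau^T\kappa^2dt\,|\,\F_\tau]\le C$ for all stopping times $\tau\le T$.
\end{lemma}

\begin{proof}
For given $\lambda$, the first two lines form a linear backward equation as in Section 2.2. A change $\Delta\lambda$ leaves the terminal values unchanged and changes the free term by at most $C(1+|\bar x|)|\Delta\lambda|$. Thus \eqref{BSDE} gives
\[
\int_0^Te^{\beta t}|\Delta\E_0\bar H_y|^2dt\le C\,\E_0\int_0^Te^{\beta t}(|\Delta\bp|^2+|\Delta Q|^2)dt\le\frac C\beta\int_0^Te^{\beta t}|\Delta\lambda|^2dt .
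\]
For large $\beta$, the third line is a fixed point equation for a contraction.

The quantity $\E_0[\int_\tau^T|Q|^2dt\,|\,\F_\tau]$ is at most the conditional variance of $R_\tau=\int_\tau^T\bar\ell\,dt+\bar\varphi$ given $\F_\tau$. In case (a) of (A3), $R_\tau$ is bounded. In case (b), fix $v_0\in U$ and solve $\dot\chi=b(t,\chi,\bar m,v_0)$ with $\chi(\tau)=\bar x(\tau)$. The path $\chi$ is $\F_\tau$-measurable, and Gronwall's inequality gives $\E_0[\sup_{t\ge\tau}|\bar x-\chi|^2\,|\,\F_\tau]\le C$. Replacing $(\bar x,u)$ by $(\chi,v_0)$ makes $R_\tau$ measurable for $\F_\tau$ and changes it by at most $C(1+\sup_{t\ge\tau}|\bar x-\chi|)$. In both cases the conditional variance is bounded.

The bound for $\bp$ now follows from \eqref{BSDE} applied to the second line of \eqref{adj}. Its terminal value is bounded, and its free term is at most $C(1+|\lambda|+|Q|)$.
\end{proof}

For an input $a=(m,v)$ define
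\[
\cL(a)=\E\Big[\int_0^T\rho^a\ell^a\,dt+\rho^a(T)\varphi^a\Big]-\int_0^T\langle\lambda,m\rangle dt-\langle\Lambda,m(T)\rangle,\qquad L(v)=\cL(\bar m,v).
\]
Then $J(v)=\cL(m^v,v)$ and $L(u)=J(u)$. Up to a constant, $L$ is the cost of a partially observed problem \emph{without mean field}, with running cost $\ell$ and terminal cost $\varphi$. By \eqref{lip},
\begin{equation}\label{Llip}
|\cL(a)-\cL(a')|\le C(|m-m'|_\infty+\|v-v'\|).
\end{equation}

For a bounded Borel path $\nu$ in $\K$ and $w\in\bH^2$, let $X[\nu,w]=(\xi,\vartheta)$ solve the variational equations
\begin{equation}\label{var}
d\xi=(\bar F_x\xi+\bar F_y\nu+\bar F_vw)dZ,\qquad d\vartheta=(\bar h_x\xi+\bar h_y\nu)\cdot dW_2,\qquad(\xi,\vartheta)(0)=0,
\end{equation}
and put $\be[\nu,w]=(X[\nu,w],\nu,w)$. The estimates \eqref{lip} hold for these linear equations too. Write $\Psi(t)(\xi,\vartheta)=\psi_x(\bar x(t))\xi+\psi(\bar x(t))\vartheta$. As in Lemma \ref{wp}, the equation
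\begin{equation}\label{volt}
\nu(t)=\E_0\big[\Psi(t)X[\nu,w](t)\big]
\end{equation}
has a unique bounded solution $\nu[w]$. It is linear in $w$, and $|\nu[w]|_\infty\le C\|w\|$.

To define the second variation we use two functions of an increment $\delta=(\xi,\vartheta,\nu,w)$:
\begin{align*}
\mathsf H(t,\delta)&=\langle\bp,F(t,\bar x+\xi,\bar m+\nu,u+w)\rangle\\
&\quad+e^\vartheta\big\{K(t,\bar x+\xi,\bar m+\nu,u+w)-\bar K\big\}-\langle\lambda,\nu\rangle,\\
\mathsf G(\delta)&=e^\vartheta\big\{\varphi(\bar x(T)+\xi,\bar m(T)+\nu)-\bar\varphi\big\}-\langle\Lambda,\nu\rangle .
\end{align*}
For bounded $\nu$, and $u+w$ in the convex hull of $U$, (A1) gives
\begin{equation}\label{hess}
|D^2\mathsf H(t,\delta)|\le C\kappa(t)e^{|\vartheta|}(1+|\xi|),\qquad |D^2\mathsf G(\delta)|\le Ce^{|\vartheta|}(1+|\xi|).
\end{equation}
Consider triples $\be=(X,\nu,w)$ with $X\in\bS^2$, $\nu$ a bounded path and $w\in\bH^2$. Put
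\[
\cN(\be)=\|X\|_{\bS^2}+\|\kappa\nu\|+|\nu(T)|+\|w\|.
\]
When at least one of $w,w'$ is bounded, let
\[
\cB(\be,\be')=\E_0\Big[\int_0^TD^2\mathsf H(t,0)\big(\be(t),\be'(t)\big)dt+D^2\mathsf G(0)\big(\be(T),\be'(T)\big)\Big].
\]
Every term of the integrand other than $\bar H_{vv}(w,w')$ contains one of the factors $X,X',\nu,\nu'$. Attach the weight $\kappa$ to that factor. Then Lemma \ref{adjoint} and \eqref{energy} give
\begin{equation}\label{Bbound}
\Big|\cB(\be,\be')-\E_0\int_0^T\bar H_{vv}(w,w')dt\Big|\le C\,\cN(\be)\,\cN(\be').
\end{equation}
The first and second variations in a bounded direction $w$ are
\[
J'(w)=\E_0\int_0^T\bar H_v\cdot w\,dt,\qquad J''(w)=\cB\big(\be[\nu[w],w],\,\be[\nu[w],w]\big).
\]

The next lemma computes the effect of a uniformly small variation added to one that is small only in $L^2$.

\begin{lemma}\label{split}
Let $\eps_n>0$ tend to $0$. Let $a_n^\circ=(\bar m,v_n^\circ)$ and $a_n=a_n^\circ+\eps_n(\nu_n,w_n)$ be inputs such that $\|v_n^\circ-u\|\le\eps_n$ and $(\nu_n,w_n)$ is uniformly bounded. Put $\bd_n=\delta^{a_n^\circ}/\eps_n$ and $\be_n=\be[\nu_n,w_n]$. Then
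\[
\cL(a_n)-\cL(a_n^\circ)=\eps_nJ'(w_n)+\eps_n^2\Big(\cB(\bd_n,\be_n)+\tfrac12\cB(\be_n,\be_n)+o(1)\Big).
\]
\end{lemma}

\begin{proof}
We first derive an exact formula, valid for any input $a=(m,v)$. It\^o's formula for $e^{\theta^a}P$ and for $p\cdot(x^a-\bar x)$ gives
\begin{align*}
\E_0\Big[\int_0^Te^{\theta^a}\bar\ell\,dt+e^{\theta^a(T)}\bar\varphi\Big]&=P(0)+\E_0\int_0^Te^{\theta^a}Q\cdot(h^a-\bar h)dt,\\
\E_0\int_0^T\langle\bp,F^a-\bar F\rangle dt&=\E_0\Big[\int_0^T\bar H_x\cdot(x^a-\bar x)dt+\bar\varphi_x\cdot(x^a-\bar x)(T)\Big].
\end{align*}
By the first identity,
\[
\cL(a)-\cL(\bar a)=\E_0\Big[\int_0^T\big(\mathsf H(t,\delta^a)-\mathsf H(t,0)-\langle\bp,F^a-\bar F\rangle\big)dt+\mathsf G(\delta^a(T))\Big].
\]
At $\delta=0$, the $\vartheta$-derivatives of $\mathsf H$ and $\mathsf G$ vanish. Their $\nu$-derivatives are $\bar H_y-\lambda$ and $\bar\phi_y-\Lambda$, which have mean zero, while $m-\bar m$ is deterministic. Let $\mathsf R(t,\delta)=\mathsf H(t,\delta)-\mathsf H(t,0)-D\mathsf H(t,0)\delta$ and $\mathsf R_T(\delta)=\mathsf G(\delta)-D\mathsf G(0)\delta$. The second identity then yields
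\begin{equation}\label{exact}
\cL(a)-\cL(\bar a)=J'(v-u)+\E_0\Big[\int_0^T\mathsf R(t,\delta^a)dt+\mathsf R_T(\delta^a(T))\Big].
\end{equation}

Put $\bff_n=(\delta^{a_n}-\delta^{a_n^\circ})/\eps_n$. By \eqref{lip}, $\cN(\bd_n)$ is bounded, and $\sup_t|\bff_n|$ is bounded in every $L^\alpha$. By the mean value theorem, the $X$-component of $\bff_n$ solves a linear equation whose coefficients are bounded and converge in measure to those of \eqref{var}. Hence $\cN(\bff_n-\be_n)\to0$.

Let $\omega_n(t)$ be the supremum of $|D^2\mathsf H(t,\delta)-D^2\mathsf H(t,0)|$ over the triangle with vertices $0$, $\delta^{a_n^\circ}(t)$ and $\delta^{a_n}(t)$. Integrating $D\mathsf R$ along the segment from $\delta^{a_n^\circ}$ to $\delta^{a_n}$, we get
\[
\big|\mathsf R(t,\delta^{a_n})-\mathsf R(t,\delta^{a_n^\circ})-\eps_n^2D^2\mathsf H(t,0)(\bd_n+\tfrac12\bff_n,\bff_n)\big|\le\eps_n^2\,\omega_n|\bff_n|\,(|\bd_n|+|\bff_n|).
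\]
The sequence $\omega_n|\bff_n|/\kappa$ tends to $0$ in measure. By \eqref{hess} and \eqref{energy}, it is bounded in $L^4$ of the finite measure $\kappa^2dt\,d\P_0$. Therefore $\|\omega_n\bff_n\|\to0$, and the expected integral of the right side is $o(\eps_n^2)$. The same argument, without $\kappa$, applies to $\mathsf R_T$.

Subtracting the two instances of \eqref{exact} proves the assertion with $\bff_n$ in place of $\be_n$. The control component of $\bff_n-\be_n$ is zero, so \eqref{Bbound} allows us to replace $\bff_n$ by $\be_n$.
\end{proof}

The following lemma is the only place where we use that the controls do not see $(W_1,N)$. Call a sequence of random variables $\zeta_n$ \emph{hidden} if $\beta_n\zeta_n\to0$ weakly in $L^2(\P_0)$ for every uniformly bounded sequence of real $\F_T^Y$-measurable variables $\beta_n$.

\begin{lemma}\label{hidden}
Let $\eps_n>0$ tend to $0$, and let $a_n=\bar a+\eps_n(\nu_n,z_n)$ be inputs with $|\nu_n|_\infty$ and $\|z_n\|$ bounded. Let $z_n'$ be predictable, with $|z_n'|\le|z_n|$ and $s_n:=z_n-z_n'\to0$ in measure. Define
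\[
\tilde\be_n=(\tilde X_n,0,s_n)=\delta^{a_n}/\eps_n-\be[\nu_n,z_n'].
\]
\begin{enumerate}
\item[(a)] For every $t$, the sequence $\tilde X_n(t)$ is hidden.
\item[(b)] If $\nu_n'$ are deterministic paths, $w_n$ are $(\F^Y_t)$-predictable, and both are uniformly bounded, then $\cB(\tilde\be_n,\be[\nu_n',w_n])\to0$.
\end{enumerate}
\end{lemma}

\begin{proof}
The processes $\xi_n=(x^{a_n}-\bar x)/\eps_n$ and $\tilde X_n=(\tilde\xi_n,\tilde\vartheta_n)$ are bounded in $\bS^2$. By the mean value theorem,
\begin{equation}\label{rem}
d\tilde\xi_n=(\bar F_x\tilde\xi_n+G_n)dZ,\qquad d\tilde\vartheta_n=(\bar h_x\tilde\xi_n+G_n')\cdot dW_2+G_n''dt,
\end{equation}
where
\[
|G_n|\le o_n(1+|\xi_n|+|z_n|)+C|s_n|,\qquad |G_n'|+|G_n''|\le o_n(1+|\xi_n|),
\]
and the processes $o_n$ are uniformly bounded and tend to $0$ in measure. The second bound contains no $z_n$ because $h$ does not depend on the control. By H\"older's inequality, $G_n'$ and $G_n''$ tend to $0$ in $\bH^{3/2}$. By (A2) we also have $|G_n|_8\le C(1+|\xi_n|+|z_n|)$. Interpolation between $L^2(\mu)$ and $L^8(\mu)$ shows that $|G_n|_4$ is bounded in $\bH^2$ and tends to $0$ in measure.

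\smallskip
\emph{Proof of (a).} A bounded sequence $\zeta_n$ in $L^2(\P_0)$ is bounded in $L^{3/2}(\P)$. It is hidden if and only if
\begin{equation}\label{crit}
\E[\eta\zeta_n\,|\,\F_T^Y]\to0\ \text{ in }L^1(\P)\qquad\text{for every bounded }\eta .
\end{equation}
In one direction, take for $\beta_n$ the sign of a component of the conditional expectation. In the other, use that the variables $\eta/\bar\rho(T)$ are dense in $L^2(\P_0)$. It is enough to check \eqref{crit} for $\sigma(W_1,N)$-measurable $\eta$, since products of such variables with bounded $\F_T^Y$-measurable ones are total in $L^3(\F_T,\P)$.

Under $\P$, the noises $W_1$ and $N$ remain a Brownian motion and a Poisson measure in the filtration $\F_t\vee\F_T^Y$, in which $\beta_n$ is known at time $0$. In this filtration $\beta_n\tilde\xi_n$ solves the first equation of \eqref{rem} with source $\beta_nG_n$. This source is bounded in $\bH^{3/2}(\P)$ and tends to $0$ in measure. By (i) and (ii) of Section 2.1, $\beta_n\tilde\xi_n(t)\to0$ weakly in $L^{3/2}(\P)$. Thus $\tilde\xi_n(t)$ is hidden.

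Put $\chi_n=\bar h_x\tilde\xi_n$. Up to a term that tends to $0$ in $L^1(\P)$,
\[
\tilde\vartheta_n(t)=\int_0^t\chi_n\cdot dY-\int_0^t\chi_n\cdot\bar h\,ds .
\]
The last integral satisfies \eqref{crit}, by the previous paragraph and dominated convergence. For the stochastic integral, let $\eta$ be bounded and $\sigma(W_1,N)$-measurable, and put $\hat\chi_n(s)=\E[\eta\chi_n(s)\,|\,\F_T^Y]$. Conditioning on $\F^Y_T$ integrates out the independent pair $(W_1,N)$. So $\hat\chi_n$ has an $(\F_t^Y)$-predictable version, and the stochastic Fubini theorem gives
\[
\E\Big[\eta\int_0^t\chi_n\cdot dY\,\Big|\,\F_T^Y\Big]=\int_0^t\hat\chi_n\cdot dY .
\]
We have $|\hat\chi_n|\le C\,\E[\sup_s|\tilde\xi_n|\,|\,\F_T^Y]$, and $\E|\hat\chi_n(s)|\to0$ for almost every $s$. Consequently
\[
\E\Big|\int_0^t\hat\chi_n\cdot dY\Big|\le C\,\E\Big(\int_0^T|\hat\chi_n|^2ds\Big)^{1/2}\le C\Big(\E\sup_s|\tilde\xi_n|\Big)^{1/2}\Big(\int_0^T\E|\hat\chi_n|\,ds\Big)^{1/2}\to0 .
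\]
This proves (a).

\smallskip
\emph{Proof of (b).} The sequence $X_n'=X[\nu_n',w_n]$ is bounded in every $\bS^\alpha$. The form $\cB(\tilde\be_n,\be[\nu_n',w_n])$ consists of three kinds of terms.

The terms containing $s_n$ are bounded by $C\,\E_0\int_0^T\kappa(1+|X_n'|)|s_n|dt$. By \eqref{energy}, the family $\kappa^2(1+|X_n'|)^2$ is uniformly integrable. Since $s_n$ is bounded in $\bH^2$ and tends to $0$ in measure, these terms tend to $0$.

Next, we claim that
\begin{equation}\label{weak}
\tilde X_n\otimes(\nu_n',w_n)\to0\quad\text{weakly in }\bH^2 .
\end{equation}
The sequence is bounded, so it suffices to consider one coordinate of $(\nu_n',w_n)$ in an orthonormal basis. Apply (a) at each time, with that coordinate as $\beta_n$, and use dominated convergence. In the same way, $\tilde X_n(T)\otimes\nu_n'(T)\to0$ weakly in $L^2(\P_0)$. As $\kappa\in\bH^2$, the terms that pair $\tilde X_n$ with $(\nu_n',w_n)$ tend to $0$.

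By \eqref{hess} and \eqref{energy}, the remaining terms are a fixed bounded linear functional on $\bS^{3/2}$, evaluated at $\Xi_n=\tilde X_n\otimes X_n'$. Let $\cZ$ be defined like $Z$, with $W=(W_1,W_2)$. Write \eqref{rem} and \eqref{var} as $d\tilde X_n=I_n\,d\cZ$ and $dX_n'=I_n'\,d\cZ$, where
\[
I_n=A\tilde X_n+\tilde G_n,\qquad I_n'=AX_n'+B(\nu_n',w_n),
\]
and $\tilde G_n$ collects $G_n,G_n',G_n''$. By (A2), $A$ and $B$ are bounded also for the norm $|\cdot|_4$. It\^o's product formula reads
\[
d\Xi_n=\big(I_n\otimes X_n'+\tilde X_n\otimes I_n'+I_n\star I_n'\big)d\cZ .
\]
Here $\star$ is the bilinear covariation term. Its drift is the product of the Brownian coefficients plus the $\mu$-integral of the product of the jump coefficients, and its jump coefficient is the latter product. Thus $|I\star I'|\le C|I|_4|I'|_4$. Collecting terms, we obtain
\[
d\Xi_n=\big(\mathbf A\Xi_n+\mathbf B[\tilde X_n\otimes(\nu_n',w_n)]+R_n\big)d\cZ,\qquad |R_n|\le C|\tilde G_n|_4(1+|X_n'|),
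\]
with bounded predictable linear maps $\mathbf A,\mathbf B$ that do not depend on $n$. The sequence $R_n$ is bounded in $\bH^{3/2}$ and tends to $0$ in measure. Together with \eqref{weak}, this shows that the source is weakly null in $\bH^{3/2}$. By Section 2.1, $\Xi_n$ is weakly null in $\bS^{3/2}$, and (b) follows.
\end{proof}

We can now separate the two parts of a variation.

\begin{lemma}\label{decomp}
Let $v_n=u+\eps_nz_n\in\Uad$, where $\eps_n>0$ tends to $0$ and $\|z_n\|\le1$. Write $z_n=w_n+\hat w_n+s_n$, where the summands are the restrictions of $z_n$ to three disjoint $(\F^Y_t)$-predictable sets. Suppose that $w_n$ is uniformly bounded and $s_n\to0$ in measure. Then
\[
\limsup_n\ \eps_n^{-2}\Big|J(v_n)-L(v_n-\eps_nw_n)-\eps_nJ'(w_n)-\tfrac12\eps_n^2J''(w_n)\Big|\le C\limsup_n\|\hat w_n\|,
\]
where $C$ depends only on the data and on $u$, and not on the bound for $w_n$.
\end{lemma}

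\begin{proof}
At each $(t,\omega)$, the control $v_n^\circ=v_n-\eps_nw_n$ equals $u$ or $v_n$, so it is admissible. Put $\nu_n=(m^{v_n}-\bar m)/\eps_n$. By \eqref{mlip}, $|\nu_n|_\infty\le C$. Apply Lemma \ref{split} with $a_n=(m^{v_n},v_n)$ and $a_n^\circ=(\bar m,v_n^\circ)$. Its left side is $J(v_n)-L(v_n^\circ)$, and $\cN(\be_n)\le C$ because $\|w_n\|\le1$. It remains to estimate the two quadratic terms.

Lemma \ref{hidden}(b), applied to $a_n^\circ$ with $z_n'=\hat w_n$, gives $\cB(\bd_n,\be_n)=\cB(\be[0,\hat w_n],\be_n)+o(1)$. The supports of $\hat w_n$ and $w_n$ are disjoint, so \eqref{Bbound} gives
\[
|\cB(\bd_n,\be_n)|\le C\|\hat w_n\|+o(1).
\]

For the other term, the mean value theorem gives
\[
\nu_n(t)=\eps_n^{-1}\E_0\big[e^{\theta^{a_n}(t)}\psi(x^{a_n}(t))-\psi(\bar x(t))\big]=\E_0\big[\Psi_n(t)X^{a_n}(t)/\eps_n\big],
\]
where $\Psi_n(t)\to\Psi(t)$ in $L^2(\P_0)$, with norms bounded uniformly in $n$ and $t$. The map $\zeta\mapsto\E_0[\Psi(t)\zeta]$ from $L^2(\P_0;\R^{d+1})$ to $\K$ is Hilbert--Schmidt, hence compact. Lemma \ref{hidden}(a), applied to $a_n$ with $z_n'=w_n+\hat w_n$, therefore shows that
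\[
\nu_n(t)=\E_0\big[\Psi(t)X[\nu_n,w_n+\hat w_n](t)\big]+\iota_n(t),
\]
where $\iota_n\to0$ pointwise and boundedly. By \eqref{volt}, the difference $\Delta_n=\nu_n-\nu[w_n+\hat w_n]$ satisfies
\[
|\Delta_n(t)|^2\le C\int_0^t|\Delta_n|^2ds+2|\iota_n(t)|^2 .
\]
So $\Delta_n\to0$ pointwise and boundedly as well. It follows that
\[
\be_n-\be[\nu[w_n],w_n]=\be[\Delta_n+\nu[\hat w_n],0]
\]
has control component zero and $\cN$-norm at most $C\|\hat w_n\|+o(1)$. By \eqref{Bbound},
\[
|\cB(\be_n,\be_n)-J''(w_n)|\le C\|\hat w_n\|+o(1).\qedhere
\]
\end{proof}

The two constants in \eqref{main} are
\begin{align*}
c_L&=\inf\Big\{\frac{L(v)-L(u)}{\|v-u\|^2}:\ v\in\Uad,\ \|v-u\|>0\Big\},\\
c_V&=\inf_{M>0}\ \lim_{\eps\downarrow0}\ \inf\Big\{\frac{J'(w)+\frac12J''(w)}{\|w\|^2}:\ u+w\in\Uad,\ 0<\|w\|\le\eps,\ |w|_\infty\le M\|w\|\Big\}.
\end{align*}
The following theorem is the main result of the paper.

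\begin{theorem}\label{thm}
Assume (A1), (A2) and (A3). Let $U\subset\R^k$ be any nonempty compact set and let $u\in\Uad$. Then
\[
c_J=\min\{c_L,c_V\}\qquad\text{in }[-\infty,+\infty].
\]
Moreover, for every real $c<\min\{c_L,c_V\}$ there is $\delta>0$ such that
\begin{equation}\label{strong}
J(v)\ge J(u)+c\|v-u\|^2\qquad\text{for all }v\in\Uad\text{ with }|m^v-m^u|_\infty\le\delta .
\end{equation}
\end{theorem}

In \eqref{strong} only the mean fields are required to be close. The controls may be far apart.

\begin{proof}
\emph{Step 1: $c_J\le c_V$.} Lemma \ref{decomp} with $\hat w_n=s_n=0$ gives
\begin{equation}\label{taylor}
J(u+\eps_nw_n)=J(u)+\eps_nJ'(w_n)+\tfrac12\eps_n^2J''(w_n)+o(\eps_n^2)
\end{equation}
whenever $u+\eps_nw_n\in\Uad$ and $w_n$ is uniformly bounded. For each fixed $M$, apply this to a minimizing sequence in the definition of $c_V$, normalized by $\|w_n\|=1$.

\smallskip
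\emph{Step 2: $c_J\le c_L$.} Let $v\in\Uad$ with $\|v-u\|>0$, and suppose first that $v=u$ on $[0,s]$ for some $s>0$. For $S\in\F_s^Y$, the control $v_S=u+1_S(v-u)$ is admissible. By pathwise uniqueness, the solution for the input $(\bar m,v_S)$ equals that for $(\bar m,v)$ on $S$ and that for $\bar a$ off $S$. Hence
\[
S\longmapsto\big(\P_0(S),\ \|v_S-u\|^2,\ L(v_S)-L(u)\big)
\]
is an $\R^3$-valued measure on $\F^Y_s$. It is absolutely continuous with respect to $\P$, so it has no atoms. By Lyapunov's theorem its range is convex. Choose $S_n$ at which it takes $1/n$ times its value at $\Omega$. Then $(v_{S_n}-u)/\|v_{S_n}-u\|\to0$ in measure, and Lemma \ref{decomp} with $w_n=\hat w_n=0$ gives
\[
c_J\le\lim_n\frac{J(v_{S_n})-J(u)}{\|v_{S_n}-u\|^2}=\frac{L(v)-L(u)}{\|v-u\|^2}.
\]
For general $v$, apply this to $u1_{[0,s]}+v1_{(s,T]}$ and let $s\downarrow0$, using \eqref{Llip}.

\smallskip
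\emph{Step 3: $c_J\ge\min\{c_L,c_V\}$.} We may assume $c_J<\infty$. Fix a real $c<\min\{c_L,c_V\}$. Choose $v_n=u+\eps_nz_n\in\Uad$ with $\|z_n\|=1$, $\eps_n\downarrow0$ and $\eps_n^{-2}(J(v_n)-J(u))\to c_J$. We use the subsequence splitting argument of Kadec and Pe\l czy\'nski \cite{KP}. After a diagonal extraction, the limits
\[
E_M=\lim_n\|z_n1_{\{|z_n|\le M\}}\|^2,\qquad M=0,1,2,\dots,
\]
exist and increase to some $E\le1$. Pick $n_j\uparrow\infty$ such that $\|z_{n_j}1_{\{|z_{n_j}|\le j\}}\|^2$ is within $1/j$ of $E_j$, and relabel. Then $\|z_n1_{\{|z_n|\le n\}}\|^2\to E$. For $n\ge M$ put
\[
w_n=z_n1_{\{|z_n|\le M\}},\qquad \hat w_n=z_n1_{\{M<|z_n|\le n\}},\qquad s_n=z_n1_{\{|z_n|>n\}} .
\]
Then $s_n\to0$ in measure, $\|\hat w_n\|^2\to E-E_M$, and $u+\eps_nw_n\in\Uad$.

If $E=0$, take $M=0$, so that $w_n=0$. If $E>0$, take $M$ so large that $E_M>0$, so that $|w_n|_\infty/\|w_n\|$ stays bounded. In both cases, for large $n$,
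\[
\eps_nJ'(w_n)+\tfrac12\eps_n^2J''(w_n)\ge c\,\eps_n^2\|w_n\|^2 ,
\]
in the second case because $c<c_V$. Since $c<c_L$, we also have
\[
L(v_n-\eps_nw_n)-J(u)\ge c\,\eps_n^2\|z_n-w_n\|^2=c\,\eps_n^2(1-\|w_n\|^2).
\]
Adding these inequalities and using Lemma \ref{decomp}, we find $c_J\ge c-C(E-E_M)^{1/2}$. The last term is zero if $E=0$, and it tends to zero as $M\to\infty$ otherwise. Hence $c_J\ge c$.

\smallskip
\emph{Step 4: proof of \eqref{strong}.} Since $c<c_J$, there is $\eps>0$ such that the inequality holds for $\|v-u\|\le\eps$. Choose a real $c'$ with $c<c'\le c_L$. If $\|v-u\|>\eps$ and $|m^v-\bar m|_\infty\le\delta$, then by \eqref{Llip}
\[
J(v)-J(u)\ge L(v)-L(u)-C\delta\ge c\|v-u\|^2+(c'-c)\eps^2-C\delta .
\]
It remains to take $\delta$ small.
\end{proof}

\begin{remark}\label{norms}
Let $a=(\bar m,v)$ and $\P^a=\rho^a(T)\P$. Then $\|v-u\|^2$ and $\E^a\int_0^T|v-u|^2dt$ are comparable, uniformly in $v$. Indeed, let $\tau$ be the first time at which $|\theta^a|=1$, and put $D=\E_0\int_0^{\tau\wedge T}|v-u|^2dt$. The stopped form of \eqref{lip} gives $\P^a(\tau\le T)\le e\,\P_0(\tau\le T)\le CD$. As $U$ is bounded, both quantities lie between $D/e$ and $CD$. Thus $c_L>0$ if and only if, for some $c>0$, the control $u$ is optimal for the standard partially observed problem with frozen mean field, running cost $\ell-c|v-u(t)|^2$ and terminal cost $\varphi$.
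\end{remark}

\section{Maximum principle and sufficiency for polyhedral control domains}

In this section $U$ is a finite union of pairwise disjoint compact convex polytopes. This includes compact intervals and finite sets. Let $\mathcal T(t)$ be the tangent cone at $u(t)$ to the polytope that contains $u(t)$. Let $\hat H_v(t)$ be a predictable version of $\E_0[\bar H_v(t)\,|\,\F_t^Y]$. The critical cone $\mathscr C$ consists of the bounded $(\F_t^Y)$-predictable processes $w$ such that
\[
w(t)\in\mathcal T(t)\quad\text{and}\quad\hat H_v(t)\cdot w(t)=0\qquad dt\otimes d\P\text{-a.e.}
\]

\begin{theorem}\label{thm2}
Assume (A1), (A2) and (A3). Let $U$ be as above, $u\in\Uad$ and $c\in\R$. Then $c_J\ge c$ if and only if the following three conditions hold:
\begin{align}
&\hat H_v(t)\cdot w\ge0&&\text{for all }w\in\mathcal T(t),\ dt\otimes d\P\text{-a.e.},\label{MP}\\
&L(v)\ge L(u)+c\|v-u\|^2&&\text{for all }v\in\Uad,\label{W}\\
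&J''(w)\ge2c\|w\|^2&&\text{for all }w\in\mathscr C.\label{SV}
\end{align}
In particular, every local minimizer satisfies them with $c=0$, and $u$ is a local minimizer with quadratic growth if and only if they hold for some $c>0$.
\end{theorem}

\begin{proof}
Suppose that \eqref{MP} fails. Then there are a vertex $v_0$ of one of the polytopes and an $(\F^Y_t)$-predictable set $S$ of positive measure on which $u$ lies in that polytope and $\hat H_v\cdot(v_0-u)<0$. The variations $\eps1_S(v_0-u)$ show that $c_V=-\infty$.

Now assume \eqref{MP}, and let $c_0$ be the infimum of $J''(w)/(2\|w\|^2)$ over the nonzero $w\in\mathscr C$. By Theorem \ref{thm}, it suffices to prove $c_V=c_0$. By \eqref{Bbound} and $|\bar H_{vv}|\le C\kappa$, the form $J''$ is bounded and Lipschitz for $\|\cdot\|$ on every uniformly bounded set of directions.

For a nonzero $w\in\mathscr C$, put $w_\eps=w1_{\{u+\eps w\in U\}}$. Every tangent direction of a polytope is feasible, so $w_\eps\to w$ almost everywhere as $\eps\downarrow0$. Also $u+\eps w_\eps\in\Uad$ and $J'(w_\eps)=0$. This gives $c_V\le c_0$.

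Conversely, let $u+\eps_nw_n\in\Uad$ with $\eps_n\downarrow0$, $\|w_n\|=1$ and $|w_n|\le M$. Suppose that $\eps_n^{-1}J'(w_n)+\frac12J''(w_n)$ is bounded above. For large $n$, the points $u$ and $u+\eps_nw_n$ lie in the same polytope. Thus $w_n\in\mathcal T$ and $\hat H_v\cdot w_n\ge0$, and $0\le J'(w_n)\le C\eps_n$. Along a subsequence, $\hat H_v\cdot w_n\to0$ almost everywhere.

Let $\tilde w_n(t)$ be the projection of $w_n(t)$ on the closed convex cone $\mathcal T(t)\cap\hat H_v(t)^\perp$. Then $\tilde w_n\in\mathscr C$ and $|\tilde w_n|\le M$. Almost everywhere, each cluster point of $w_n(t)$ belongs to this cone, so $\|w_n-\tilde w_n\|\to0$. Therefore
\[
\liminf_n\big(\eps_n^{-1}J'(w_n)+\tfrac12J''(w_n)\big)\ge\liminf_n\tfrac12J''(\tilde w_n)\ge c_0 ,
\]
which proves $c_V\ge c_0$.
\end{proof}

\begin{remark}
Condition \eqref{MP} is the counterpart of the maximum principles in \cite{HNZ}. By \eqref{taylor}, it also holds at a control that is a local minimizer only along admissible line segments.

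There is one difference. The equation for $P$ in \cite[Section 4]{HNZ} (we refer to the arXiv version) contains only the part $f(\bar x)\E_0[\bar l_y]$ of our term $\langle\lambda,\psi(\bar x)\rangle$. The remaining part comes from the mean field in the dynamics, and it cannot be dropped. To see this, take scalar data
\[
U=[-2,2],\quad\psi=x,\quad b=y+v,\quad\sigma=\gamma=0,\quad h=\arctan x,\quad l=-x-v,\quad\phi=x .
\]
Then $J\equiv x_0$, so $u(t)=1_{\{t>T/2\}}\tanh Y(T/2)$ is optimal. System \eqref{adj} gives $p=\lambda=1$, $Q=0$ and $\bar H_v=0$.

In \cite{HNZ}, instead, $Q$ is the integrand that represents the nonconstant $\F^Y_T$-measurable variable $x_0+\int_0^T(\bar m-\bar x)dt$, so $Q\ne0$. Their first adjoint process satisfies
\[
-dp=\bar\rho\,(\E p+\bar h_xQ-1)dt-dM,\qquad p(T)=\bar\rho(T),
\]
where we allow $M$ to be any $\P$-martingale. This $p$ is $(\F^Y_t)$-adapted, so the conclusion of their Theorem 4.1, with $v=u\pm1$, says that $p=\bar\rho$. But then $p$ is a martingale with mean $1$, which forces $\bar h_xQ=0$, a contradiction.
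\end{remark}

\medskip
\noindent\textbf{Applications}
\medskip

In both examples $T=1$, $x_0=0$ and $u=0$, and all adjoint processes and multipliers vanish. The variables that enter polynomially stay in a bounded set, so (A1)--(A3) hold after a cutoff outside that set.

The first example shows that both constants are needed. Let $U=[-1,1]$, $dx=v\,dt$, $h=0$ and
\[
J(v)=\E\Big[\int_0^1v^2dt-\alpha\,x(1)^4\Big]-\beta\,(\E x(1))^2,\qquad\alpha,\beta\ge0 .
\]
Here $L(v)=\|v\|^2-\alpha\E x(1)^4$. We have $x(1)^4\le x(1)^2\le\int_0^1v^2dt$, with equality for $v=1$, so $c_L=1-\alpha$. Also $J'=0$ and $\frac12J''(w)=\|w\|^2-\beta(\E\int_0^1w\,dt)^2$, so $c_V=1-\beta$. Theorem \ref{thm} gives
\[
c_J=1-\max\{\alpha,\beta\}.
\]
If $\beta<1<\alpha$, then $u$ strictly minimizes the Hamiltonian $H=v^2$ and the second variation is coercive, but $u$ is not a local minimizer. If $\alpha<1<\beta$, then $u$ is the unique solution of the frozen problem, and again it is not a local minimizer. If $\alpha=\beta=3/4$, then $u$ is a local minimizer with quadratic growth, but not a global one, since $J(1)<0$.

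The second example shows the role of partial observation. Let $U=[0,1]^3$ and $0<\eta<1/\pi$, and consider
\[
dx_1=v_1dt,\qquad dx_2=v_2dt,\qquad dx_3=v_3^2\,dW_1,
\]
\[
J(v)=\E^v\Big[\int_0^1(v_3^2+\eta|v|^2)dt+2(x_1-x_2)\sin x_3+(x_1+x_2)^2\Big]-\big(\E^v[x_1+x_2]\big)^2,
\]
where the states in the cost are evaluated at time $1$.

\begin{proposition}
In the second example the following hold.
\begin{enumerate}
\item[(a)] For every sensor $h(t,x)$ satisfying (A1), the control $u=0$ is a local minimizer with quadratic growth.
\item[(b)] Let $h=0$, and replace $\Uad$ by all $U$-valued $(\F_t)$-predictable processes in the definitions of $c_J,c_L,c_V$. Then $\min\{c_L,c_V\}\ge\eta$, but $c_J\le\eta-1/\pi<0$.
\end{enumerate}
\end{proposition}

\begin{proof}
The cost $L$ is $J$ without its last term. For either class of controls,
\[
\E^v\int_0^1v_3^2dt\ge\E^v\int_0^1v_3^4dt=\E^vx_3^2\ge\E^v\sin^2x_3,\qquad|x_1-x_2|\le x_1+x_2 .
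\]
It follows that
\[
L(v)\ge\eta\,\E^v\int_0^1|v|^2dt+\E^v\big(x_1+x_2-|\sin x_3|\big)^2\ge\eta\,\E^v\int_0^1|v|^2dt .
\]
Thus $c_L>0$ in case (a), by Remark \ref{norms}, and $c_L\ge\eta$ in case (b). In \eqref{var} we have $\xi_3=0$. Hence $J'=0$ and
\[
\tfrac12J''(w)=\eta\|w\|^2+\|w_3\|^2+\mathrm{Var}_0\Big(\int_0^1(w_1+w_2)dt\Big),
\]
so $c_V\ge\eta$ in both cases. Part (a) now follows from Theorem \ref{thm}.

For (b), put $\zeta=\sin W_1(\eps)$. Let $v=(0,0,1)$ on $[0,\eps]$ and $v=(\zeta^-,\zeta^+,0)$ on $(\eps,1]$. At time $1$ we have $\sin x_3=\zeta$, $x_1-x_2=-(1-\eps)\zeta$ and $x_1+x_2=(1-\eps)|\zeta|$. Since $\E\zeta^2=\eps+o(\eps)$ and $(\E|\zeta|)^2=2\eps/\pi+o(\eps)$, we get $\|v\|^2=2\eps+o(\eps)$ and
\[
J(v)=(1+\eta)\eps+\eta\eps-2\eps+\eps-\frac{2\eps}\pi+o(\eps)=2\Big(\eta-\frac1\pi\Big)\eps+o(\eps).\qedhere
\]
\end{proof}

\end{document}
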